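# Temporal Energy Matching Can Be Blind in High Dimension Even Under Exact Fokker–Planck Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy-based diffusion models can be supervised through spatial scores, temporal energy derivatives, and the Fokker–Planck (FP) equation. Spatial accuracy controls the zero-time Boltzmann distribution when it is paired with either temporal accuracy or exact FP consistency. Here we study the remaining pair. A model that solves the FP equation and has zero temporal error must equal the target, but we show that this identification is severely unstable. In dimension $d$, we construct two smooth ensembles whose overlap, terminal mismatch, and temporal error at every noise level are all at most $\exp(-cd^{3/4})$. With exponent $1/2$, the target can consist of independent freely rotating bonds and harmonic coordinates. On any fixed training horizon, the construction hides the difference between any two prescribed ensembles, after spectator coordinates are added and an arbitrarily small perturbation is made. Conversely, under variance-exploding noise, polynomial stability holds for all Gaussian targets. It also holds for general smoothed targets if each bead has its own temporal derivative. The instability therefore requires both non-Gaussian geometry and the pooling of many coordinates into one scalar signal.

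## 1. Introduction

A coarse-grained potential should reproduce the equilibrium ensemble of the system it represents. Energy-based diffusion models approach this goal by learning an energy $u_t(x)$ along a noising path and using $u_0$ as the potential [2, 3]. Denoising score matching (DSM) supervises $\nabla u_t$. This alone can leave the Boltzmann distribution of $u_0$ inaccurate.

Two additional signals have been proposed. ScoreMD [3], following FP-Diffusion [4], penalizes violations of the FP equation. Nie et al. [1] instead regress $\partial_tu_t$ on a tractable target. They bound the zero-time Kullback–Leibler (KL) error by the sum of a spatial and a temporal error. Both methods retain DSM, which leaves one combination unexamined: **can temporal accuracy and FP consistency together replace spatial supervision?**

There is a good reason to expect so. The temporal loss is insensitive precisely to time-independent bias potentials. Adding such a potential does not commute with diffusion, so the FP equation removes this ambiguity. Temporal losses are also known to miss the weights of separated modes [10], but that mechanism stops operating once the noise merges the modes.

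We show that the answer is nevertheless negative. In high dimension, a bias potential can move almost all the probability mass and still commute with diffusion up to a stretched-exponential error. Our two ensembles start nearly singular and merge during the training horizon. Their temporal derivatives agree throughout the merger. Both energies are normalized and solve the FP equation exactly, so neither stronger FP regularization nor knowledge of the partition function helps. We then identify two settings in which stability is restored. Appendix A compares these results with earlier work.

## 2. Methodology

### 2.1 Fokker–Planck-Exact Energy Models

Given a target density $p_0$ on $\mathbb R^d$, let $p_t$ be the density of $\alpha(t)x_0+\sigma(t)\xi$, where $x_0\sim p_0$ and $\xi\sim\mathcal N(0,I)$ are independent. We consider the variance-preserving (VP) and variance-exploding (VE) processes,
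$$
\text{VP: }\ \alpha=e^{-t/2},\ \sigma^2=1-e^{-t},\qquad\qquad \text{VE: }\ \alpha=1,\ \sigma^2=t .
$$
Training takes place on a horizon $[0,t_*]$. A bounded schedule $\beta$ on $[0,1]$ is a time change with $t_*=\int_0^1\beta$, and it affects the temporal error below by at most the factor $\max\beta^2$. The schedule of [1] is VP with $t_*=10.05$.

A model is **FP-exact** if $u_t=-\log q_t$, where $q_t$ is obtained from a density $q_0$ by the same process. Every model in this paper is FP-exact. Its temporal error is
$$
J(t)=\mathbb E_{p_t}\big|\partial_t\log q_t-\partial_t\log p_t\big|^2 .
$$
This is the integrand of $\mathcal E_{\rm time}$ in [1]. Because $q_t$ is normalized, it is also the excess of their population temporal loss at time $t$, before weighting.

For these models, spatial errors have an exact meaning [5, 6]:
$$
D_{\rm KL}(p_0\|q_0)=D_{\rm KL}(p_{t_*}\|q_{t_*})+\frac12\int_0^{t_*}\mathbb E_{p_t}\big|\nabla\log q_t-\nabla\log p_t\big|^2\,dt . \tag{1}
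$$
Temporal errors also identify the target. If $J(t)=0$ for all $t>0$, then $q_t/p_t$ does not depend on $t$. It tends to one as $t\to\infty$, so $q_0=p_0$. The question is whether this admits a quantitative version resembling (1).

### 2.2 Instability of Temporal Identification

We write ${\rm TV}(p,q)=\frac12\|p-q\|_1$.

**Theorem 1 (Blindness at all noise levels).** *Fix $t_*>0$ and either process. There are constants $c,v>0$ such that the following holds for all sufficiently large $d$, with $\varepsilon_d=\exp(-cd^{3/4})$. There are densities $p_0,q_0$ on $\mathbb R^d$, each a convolution with $\mathcal N(0,vI)$ and each with second moment at most $d^2$, such that*
$$
{\rm TV}(p_0,q_0)\ge1-\varepsilon_d,\qquad \sup_{t\ge0}J(t)\le\varepsilon_d,\qquad D_{\rm KL}(p_{t_*}\|q_{t_*})\le\varepsilon_d .
$$
*Moreover, there is a time-independent function $h>0$ with*
$$
\sup_{0\le t\le t_*}\|q_t/h-p_t\|_1\le\varepsilon_d . \tag{2}
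$$
*With $d^{1/2}$ in place of $d^{3/4}$, the target can be a product of one-dimensional Gaussians and Gaussian-blurred uniform distributions on spheres in $\mathbb R^3$.*

Thus no analogue of (1) holds for the temporal error, even if one allows a polynomial factor in $d$ and an arbitrarily small fixed power of the errors. The proof is in Appendices B.2–B.5.

### 2.3 Construction from a Geometric Clock

We run a Brownian motion $X_s$ and attach a weight $S$ to the early part of its path. The target and model are the unweighted and weighted laws at a slightly later time. The Markov property makes the model FP-exact, and the density ratio is $\mathbb E[S\mid X_s]$. We need this conditional expectation to be essentially the same function at all later times in the horizon.

The main ingredient is a scalar observable $z$ that we call a *clock*. Forward in time, $z(X_s)$ grows with a large, almost deterministic slope. Conditioned on $X_s$, however, its past is almost exactly a Brownian bridge from zero. Bond lengths in three dimensions provide a clock, and eigenvalues of large Hermitian matrices provide a stronger one. In both cases the drift comes from a Doob transform, which disappears when the endpoint is fixed.

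We adjoin ordinary Brownian coordinates $G$ and let $S$ depend on the direction in which $(z,G)$ last enters the cone $\{z>|G|\}$. The forward drift fixes the time of this entry, so $S$ can strongly affect the data. Viewed backward from a given endpoint, the directions visited by a Brownian bridge have a law that depends on its duration only through a time change. Hence the conditional mean of $S$ is nearly independent of the noise level.

## 3. Results and Discussions

### 3.1 Arbitrary Ensembles Can Be Confused

The hidden error need not have any special form.

**Theorem 2 (Universality).** *Fix densities $\nu,\nu'$ on $\mathbb R^k$, a tolerance $\delta\in(0,1)$, a horizon $t_*$, and either process. There is $c>0$ such that, for all sufficiently large $d$, there are a density $\pi_d$ on $\mathbb R^{d-k}$ and smooth densities $p_0,q_0$ on $\mathbb R^d$ with*
$$
{\rm TV}(p_0,\nu\otimes\pi_d)\le\delta,\qquad {\rm TV}(q_0,\nu'\otimes\pi_d)\le\delta,\qquad \sup_{0\le t\le t_*}J(t)\le e^{-cd^{3/4}} .
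$$
*With exponent $1/2$, the density $\pi_d$ can be a product of Gaussians and blurred spheres in $\mathbb R^3$.*

For example, $\nu$ and $\nu'$ may be the folded and unfolded ensembles of a molecule. An arbitrarily weak coupling, in total variation, to many spectator bonds removes their difference from the temporal loss. Unlike Theorem 1, this statement makes no claim about the terminal mismatch. Its proof is in Appendix B.6.

### 3.2 Consequences for Noise-Level Classification

Some objectives compare distant noise levels by asking the model to infer $t$ from $x_t$ [10]. For a prior $\varpi$ on $[0,t_*]$, the model's posterior is proportional to $q_t(x)\varpi(dt)$, and dividing by $h(x)$ leaves it unchanged. By (2), its mean total variation distance from the true posterior is at most $\varepsilon_d$, for every $\varpi$. The pair in Theorem 1 therefore gives almost identical noise-level classifiers as well.

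### 3.3 Two Settings with Polynomial Stability

Consider the VE process, and partition $x$ into blocks $x_i\in\mathbb R^b$. The derivative of $\log p_t$ with respect to the noise variance of block $i$ is $\Delta_ip_t/(2p_t)$. It is the conditional mean of $(|\xi_i|^2-b)/(2t)$, so it can be learned by regression. For $b=1$ this is the vectorized target of Yu et al. [8]. Define
$$
J_i(t)=\mathbb E_{p_t}\left|\frac{\Delta_iq_t}{2q_t}-\frac{\Delta_ip_t}{2p_t}\right|^2 .
$$
For $b=d$ this equals $J(t)$.

**Theorem 3 (Stability).** *Use the VE process. Let $p_0,q_0$ be convolutions of probability measures with $\mathcal N(0,I)$, and let $L\ge1$ and $0<\varepsilon\le1$.*

*(a) If $\mathbb E_{p_0}|x_i|^2\le L^2b$ and $J_i(t)\le\varepsilon$ for all $i$ and all $t\le t_*$, then*
$$
{\rm TV}(p_0,q_0)^2\le{\rm TV}(p_{t_*},q_{t_*})+6Ld\,t_*\,\varepsilon^{1/(3b+6)} .
$$

*(b) If $p_0$ is Gaussian with covariance at most $L^2I$, and $J(t)\le\varepsilon$ for all $t\le t_*$, then, with an absolute constant $C$,*
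$$
{\rm TV}(p_0,q_0)^2\le{\rm TV}(p_{t_*},q_{t_*})+Cd^C(L^2+t_*)^3\varepsilon^{1/6} .
$$

The proof is in Appendix B.7. With $b=3$, part (a) shows that one temporal derivative per bead suffices, with no assumption on energy barriers. Together with Theorem 1, it gives a superpolynomial separation between scalar and beadwise supervision.

Part (b) shows that concentration of measure alone does not explain Theorem 1. For a high-dimensional standard Gaussian, the VE marginals are almost disjoint and one sample reveals the noise level. Temporal identification is nevertheless polynomially stable there.

Finally, part (a) with $b=d$ limits any improvement of Theorem 1. After rescaling by $v^{-1/2}$, it shows that every VE pair with the regularity, initial distance, and terminal mismatch of that theorem has $\sup_tJ(t)\ge\exp(-Cd\log d)$.

## 4. Conclusions

Exact FP consistency makes temporal matching identifiable but does not make it stable. The spatial term in the bound of [1] is therefore indispensable even for models that follow the diffusion exactly. Under VE noise, it can be replaced by temporal derivatives resolved by bead.

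The optimal exponent for the VE process lies between $d^{3/4}$ and $d\log d$, and we have not closed this gap. Our constants are also very large. The counterexamples rule out general polynomial guarantees, but they do not predict the size of the effect in present molecular benchmarks.

# Appendix

## A. Related Work

### A.1 Temporal objectives and their guarantees

Time score matching originates with Choi et al. [7]. Conditional regression targets were developed by Yu et al. [8] and Guth et al. [9], and spatial and temporal objectives are placed in a common framework in [11].

The bound of Nie et al. [1] uses the training marginals $p_t$ but includes a spatial error. The KL bound in [8] is purely temporal, but it averages the error at every noise level over the clean distribution. Theorem 1 shows that this average cannot be replaced by the training average at polynomial cost, even for FP-exact models. Yu et al. [8] also report an empirical advantage for vectorized targets. Theorems 1 and 3(a) establish an advantage at the population level within the FP-exact class.

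### A.2 Earlier forms of blindness

The closest negative results are those of OuYang et al. [10]. They observe that noise-level classification cannot detect multiplication of $p_t$ by a fixed function. Such a product is not an FP solution unless the function is constant. They also show that temporal and FP objectives can miss the weights of modes while those modes are separated. Theorem 1 concerns exact solutions at all noise levels, including those where the ensembles merge. Theorem 3(a) shows that, for smoothed VE paths with bounded moments, this requires growing dimension.

The possibility of reading the noise level from one high-dimensional sample underlies blind diffusion models [12]. Our clock has that property. What the construction additionally needs is its nearly exact bridge law.

### A.3 Probabilistic ingredients

The eigenvalue dynamics and their Doob transform representation are classical [13, 14], as are time inversion and the excursion properties of Brownian motion [15]. Distributions with prescribed low-order moments and small support are a standard tool [16].

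## B. Technical Details

### B.1 Conventions and standard facts

The constants $c,C>0$ may change between lines. Brownian time is denoted by $s$ or $r$, and diffusion time by $t$. Besides Gaussian concentration and Hoeffding's inequality, we use the following facts.

**(F1)** [13, 14] Consider standard Brownian motion on Hermitian matrices with inner product $\operatorname{tr}(AB)$, started at a matrix with distinct eigenvalues $\ell$. Its decreasingly ordered eigenvalues satisfy
$$
d\lambda_i=dB_i+\sum_{j\ne i}\frac{ds}{\lambda_i-\lambda_j},
$$
with independent Brownian motions $B_i$. Relative to free Brownian motion from $\ell$, their law on $[0,s]$ has density
$$
\frac{V(\lambda(s))}{V(\ell)}\,\mathbf 1\{\text{all adjacent gaps stay positive on }[0,s]\},\qquad V(\lambda)=\prod_{i<j}(\lambda_i-\lambda_j).
$$

**(F2)** [15] A standard Brownian bridge on $[0,s]$ reaches $-x<0$ with probability $e^{-2x^2/s}$. A real Brownian motion from zero has no zero in $[r,s]$ with probability $\frac2\pi\arcsin\sqrt{r/s}$. Given its absolute value path, the signs of its excursions are independent and uniform.

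**(F3)** If $p$ is a mixture of Gaussian kernels $\kappa$, and $\partial$ is a derivative of any order, then $\partial p/p$ is the posterior mean of $\partial\kappa/\kappa$. Jensen's inequality bounds its absolute moments under $p$ by those of $\partial\kappa/\kappa$ under the joint law.

### B.2 Construction of the Clock

For integers $n,N\ge1$, put
$$
K=(nN^3)^{1/2},\qquad R=\sqrt K,\qquad \mu=\sqrt K/2 .
$$
Define $\ell\in\mathbb R^{2N}$ by $\ell_i=-\ell_{2N+1-i}=R+(N-i)/N$ for $i\le N$. Let $\mathbf e=(2N)^{-1/2}(1,\dots,1,-1,\dots,-1)$, with $N$ entries of each sign.

Let $\Xi_s=(A^1_s,\dots,A^n_s,w_s)$ consist of $n$ Hermitian $2N\times2N$ Brownian motions and one real Brownian motion, all independent. Each $A^j_0$ is a Haar unitary conjugate of $\operatorname{diag}\ell$, and $w_0=\sqrt n\,\mathbf e\cdot\ell$. Define
$$
z(\Xi)=\frac1{\sqrt2}\Big(\frac1{\sqrt n}\sum_{j=1}^n\mathbf e\cdot\lambda(A^j)-w\Big),\qquad z_s=z(\Xi_s).
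$$
Then $z_0=0$, and $z$ is positively homogeneous of degree one.

**Proposition 4 (Forward drift and backward bridge).** *Fix $T\ge1$ and $\vartheta\in(0,1)$. There is $c>0$ such that, for all sufficiently large $K$:*

*(i) $\mathbb P(\sup_{s\le T}|z_s-\mu s|>\vartheta\mu)\le e^{-cK}$.*

*(ii) For each $s\in(0,T]$, the law of $(\Xi_s,(z_r)_{r\le s})$ is within total variation $e^{-cK}$ of the law of $(\Xi_s,(rz_s/s+W^\circ_r)_{r\le s})$, where $W^\circ$ is an independent standard bridge on $[0,s]$.*

*Proof.* For a unit vector $\mathbf u\in\mathbb C^{2N}$, the process $\mathbf u^*(A^j_s-A^j_0)\mathbf u$ is a standard Brownian motion. A $1/4$-net of the unit sphere therefore gives
$$
\mathbb P\Big(\max_j\sup_{s\le T}\|A^j_s-A^j_0\|_{\rm op}>\delta R\Big)\le2n\,9^{4N}e^{-\delta^2K/(8T)} .
$$
Here $N\le K^{2/3}$ and $n\le K^2$. Let $\mathcal W_\delta$ be the event that all eigenvalues stay within $\delta R$ of their initial values up to time $T$. By Weyl's inequality, $\mathbb P(\mathcal W_\delta^c)\le e^{-cK}$ for each fixed $\delta$ and large $K$.

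(i) By (F1), the drift of $\mathbf e\cdot\lambda$ is
$$
\sqrt{2/N}\sum_{i\le N<j}(\lambda_i-\lambda_j)^{-1}.
$$
On $\mathcal W_\delta$, each of these $N^2$ differences equals $2R(1+O(\delta+R^{-1}))$. The drift of $z$ is thus
$$
\frac{\sqrt n\,N^{3/2}}{2R}\big(1+O(\delta+R^{-1})\big)=\mu\big(1+O(\delta+R^{-1})\big).
$$
For small $\delta$ and large $K$, the integrated drift is within $\vartheta\mu/2$ of $\mu s$. The martingale part of $z$ is a standard Brownian motion. Its modulus exceeds $\vartheta\mu/2$ before time $T$ with probability at most $2e^{-\vartheta^2\mu^2/(8T)}$.

(ii) For one matrix, write $\lambda(r)=\zeta_r\mathbf e+\lambda^\perp(r)$ with $\lambda^\perp\perp\mathbf e$. Condition on the path $\lambda^\perp$ on $[0,s]$ and on $\zeta_s$. This fixes $V(\lambda(s))$ and every adjacent gap except the middle one. By (F1), the conditional law of $\zeta$ is that of a Brownian bridge, conditioned on the middle gap staying positive.

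Let $\bar\zeta$ interpolate linearly between $\zeta_0$ and $\zeta_s$. The middle gap is
$$
\Gamma_r+\sqrt{2/N}\,(\zeta_r-\bar\zeta_r),
$$
where $\Gamma$ is determined by the conditioning. On $\mathcal W_{1/10}$, this gap is at least $1.8R$ and $|\zeta_r-\bar\zeta_r|\le0.2\sqrt{2N}R$. Hence $\min_r\Gamma_r\ge R$ on that event. Whenever $\min_r\Gamma_r\ge R$, (F2) shows that a free bridge closes the gap with probability at most $e^{-NR^2/s}\le e^{-K/T}$.

At a total variation cost of $\mathbb P(\mathcal W_{1/10}^c)+ne^{-K/T}$, we may therefore replace the $n$ processes $\zeta-\bar\zeta$ by independent standard bridges, independent of the endpoint spectra. The corresponding statement for $w$ is exact. The process $z_r-rz_s/s$ is a unit-norm linear combination of these $n+1$ bridges.

Finally, by conjugation invariance, the matrices $A^j_s$ are independent Haar conjugates of their spectra, conditionally on all spectral paths. Revealing them does not increase the total variation distance. ∎

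### B.3 Weights with a Time-Independent Posterior Mean

Fix $\eta\in(0,1/100]$ and $T>1+2\eta$, and put $s_0=1+\eta$ and $s_1=1+2\eta$. Let $G$ be an independent Brownian motion from zero in $\mathbb R^m$, where $m=\lfloor\mu^2\rfloor$. Add further Brownian coordinates from zero to obtain a Brownian motion $X=(\Xi,G,\dots)$ in $\mathbb R^d$. We use one of two choices:
$$
n=1,\quad N=\lfloor\sqrt{d/5}\rfloor,\quad K\asymp d^{3/4};\qquad\qquad N=1,\quad n=\lfloor d/5\rfloor,\quad K\asymp d^{1/2}. \tag{3}
$$
Both satisfy $4nN^2+1+m\le d$ for large $d$, and $|X_0|^2\le Cd^{3/2}$. When $N=1$, each $A_0^j$ is uniform on a sphere in the three-dimensional space of traceless Hermitian matrices. This gives the product structure asserted in Theorems 1 and 2.

Write $y(X)=(z(\Xi),G)$ and $y_s=y(X_s)$, and define
$$
\mathcal C=\{(z,g):z>|g|\},\qquad \tau_s=\sup\{r\le s:y_r\notin\mathcal C\},\qquad \tau=\tau_{s_0}.
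$$
Let $\mathcal G$ be the event that $|z_r-\mu r|$ and $\big||G_r|-\mu\sqrt r\big|$ are at most $\eta\mu/10$ for all $r\le T$.

**Proposition 5 (Noise-independent posterior).** *There is $c=c(\eta,T)>0$ such that the following holds for large $K$. We have $\mathbb P(\mathcal G^c)\le e^{-cK}$, and $\tau\ge1-\eta$ on $\mathcal G$.*

*Let $\varphi:\mathbb R^{1+m}\to[0,M]$ be any Borel function invariant under positive scaling. Let $H(y)$ be the mean of $\varphi$ at the first point outside $\mathcal C$ of a Brownian motion from $y$. Then $H$ is invariant under positive scaling, and*
$$
\sup_{s_0\le s\le T}\mathbb E\big|\mathbb E[\varphi(y_\tau)\mid X_s]-H(y_s)\big|\le Me^{-cK}. \tag{4}
$$

*Proof.* The variable $\sup_{r\le T}\big||G_r|-\mu\sqrt r\big|$ is $\sqrt T$-Lipschitz in the Cameron–Martin norm. Doob's inequality for $|G_r|^2-mr$ bounds its mean by $\sqrt T+(8mT^2)^{1/4}=o(\mu)$. Gaussian concentration and Proposition 4(i) give the bound on $\mathbb P(\mathcal G^c)$.

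For $r\ge s_0$ we have $r-\sqrt r\ge\eta/2$. At $r=1-\eta$ we have $\sqrt r-r\ge\eta/3$. Thus on $\mathcal G$ the path lies in $\mathcal C$ throughout $[s_0,T]$ and lies outside it at time $1-\eta$. Consequently $\tau_s=\tau\ge1-\eta$ for all $s\in[s_0,T]$.

Fix such an $s$. By Proposition 4(ii) and the exact bridge decomposition of $G$, we may replace $(y_r)_{r\le s}$ by
$$
\hat y_r=ry_s/s+W_r^\circ,
$$
at a joint total variation cost of $e^{-cK}$. Here $W^\circ$ is an $(m+1)$-dimensional bridge independent of $X_s$. Comparing covariances shows that $B_{1/r-1/s}=W_r^\circ/r$ defines a standard Brownian motion. Hence
$$
\hat y_r=r\big(y_s/s+B_{1/r-1/s}\big).
$$
The last point of $\hat y$ outside $\mathcal C$ is a positive multiple of the first point of $y_s/s+B$ outside $\mathcal C$. That point exists almost surely because $\mathcal C$ lies in a half-space. The conditional mean of $\varphi$ there is $H(y_s/s)$, which equals $H(y_s)$ by Brownian scaling.

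Testing against functions of $X_s$ bounded by one, we bound the left side of (4) by $M\mathbb P(\mathcal G^c)+2Me^{-cK}$. Decreasing $c$ completes the proof. ∎

### B.4 From Density Ratios to Temporal Errors

Fix $a\in(0,1]$ and set
$$
s(t)=s_1+\frac{\sigma^2(t)}{a^2\alpha^2(t)} .
$$
Let $S\ge0$ have mean one and be determined by $X$ on $[0,s_0]$. Denote by $p_t^S$ the density of $a\alpha(t)X_{s(t)}$ under $S\cdot\mathbb P$. The weight does not affect increments after $s_0$. Thus $p_t^S$ is exactly the noising of $p_0^S$, and $p_0^S$ is a convolution with $\mathcal N(0,a^2\eta I)$.

Write $p^1_t$ for the unweighted density. If $S=\varphi(y_\tau)$, then $h=H\circ y$ is invariant under scaling, and (4) becomes
$$
\|p_t^S-hp_t^1\|_1\le Me^{-cK}\qquad\text{whenever }s(t)\le T. \tag{5}
$$

**Lemma 6 (Differentiating the ratio).** *Let $p_t,q_t$ arise from two such weights with values in $[1/M,M]$. Suppose $0\le h\le M^2$ and $\|q_t-hp_t\|_1\le\varepsilon\le1$ on an interval of length at least $2\sqrt\varepsilon$. Then, on this interval,*
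$$
J(t)\le Cd^CM^5\varepsilon^{1/3},
$$
*where $C$ depends only on $a$ and $\eta$.*

*Proof.* Both densities are mixtures of Gaussians with mean $a\alpha(t)X_{s_0}$ and variance $\sigma^2+\alpha^2a^2\eta\ge a^2\eta$. The first two derivatives of $\alpha$ and of this variance are bounded on $[0,\infty)$. By (F3) and $|X_0|\le Cd$, there is $\Lambda=Cd^CM\ge1$ such that
$$
\|\partial_t^2p_t\|_1\le\Lambda,\qquad \int p_t|\partial_t\log p_t|^4\le\Lambda
$$
for all $t$, and likewise for $q_t$.

Put $\rho=q-hp$, so that $|\rho|\le M^2p$. Taylor's formula with step $\pm\sqrt\varepsilon$ gives
$$
\|\partial_t\rho\|_1\le2\sqrt\varepsilon+\tfrac12(1+M^2)\Lambda\sqrt\varepsilon\le3M^2\Lambda\sqrt\varepsilon .
$$
For $D=\partial_t\log(q/p)$ we have $qD=\partial_t\rho-\rho\,\partial_t\log p$. Cauchy–Schwarz bounds the $L^1$ norm of the last term by $(M^2\Lambda\varepsilon)^{1/2}$. Since $p\le M^2q$,
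$$
\int p|D|\le4M^4\Lambda\sqrt\varepsilon,\qquad \int pD^4\le16M^2\Lambda .
$$
The claim follows from $\int pD^2\le(\int p|D|)^{2/3}(\int pD^4)^{1/3}$. ∎

### B.5 Proof of Theorem 1

**Parameters.** Take $\eta=1/100$. Fix $T\ge2^{4001}$ large enough that some $a\le1$ satisfies $s(t_*)=T$. Let $c$ be the constant in Proposition 5. Choose a multiple $k$ of $100$, with $k\asymp K$, such that $k\le m$ and $M=2^k$ satisfies
$$
Me^{-cK}\le M^{-18}.
$$

**The weight.** By Carathéodory's theorem, there is a probability vector $\nu$ on $\{\pm1\}^k$ whose multilinear moments of degrees $1,\dots,k/100$ vanish, and whose support has size at most
$$
\sum_{j\le k/100}\binom kj\le e^{k/16}.
$$
Put $f=2^{-k}+(1-2^{-k})2^k\nu$ and extend it multilinearly to $[-1,1]^k$. Then $1/M\le f\le M$, and $f-1$ contains only monomials of degree greater than $k/100$. With $\operatorname{sgn}0=0$, set
$$
S=f(\operatorname{sgn}G^1_\tau,\dots,\operatorname{sgn}G^k_\tau).
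$$

Let $\mathcal A$ be generated by the paths $|G^1|,\dots,|G^k|$ and by all other coordinates of $X$. The time $\tau$ is $\mathcal A$-measurable. By (F2),
$$
\mathbb E[S\mid\mathcal A]=1. \tag{6}
$$
Set $p_t=p_t^1$ and $q_t=p_t^S$. By (6), $p_0$ and $q_0$ have the same second moment, which is at most $Cd^{3/2}\le d^2$.

**Terminal mismatch.** Condition on $\mathcal A$ and $X_T$. If $G^i$ has a zero in $[s_0,T]$, then $\operatorname{sgn}G^i_\tau$ is either zero or an independent uniform sign. Every monomial containing such an index has conditional mean zero. Thus $\mathbb E[S\mid\mathcal A,X_T]=1$ unless more than $k/100$ of the $k$ coordinates have no zero in $[s_0,T]$.

By (F2), each coordinate has this property independently with probability at most $\sqrt{2/T}$. A union bound over subsets gives
$$
\|q_{t_*}-p_{t_*}\|_1\le M\,2^k(2/T)^{k/200}\le M^{-18}. \tag{7}
$$
Since $|p-q|/q\le M$, we obtain
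$$
D_{\rm KL}(p_{t_*}\|q_{t_*})\le\int\frac{(p_{t_*}-q_{t_*})^2}{q_{t_*}}\le M^{-17}.
$$

**Temporal error.** On $[0,t_*]$, inequality (5) gives $\|q_t-hp_t\|_1\le M^{-18}$. Because $h\ge1/M$, it also gives $\|q_t/h-p_t\|_1\le M^{-17}$. On $[t_*,\infty)$, inequality (7) persists by $L^1$ contraction. Apply Lemma 6 with $h$ on the first interval and with the constant function one on the second. This yields
$$
\sup_{t\ge0}J(t)\le Cd^CM^{-1}.
$$

**Initial separation.** Let $E\subset\mathbb R^d$ consist of the points whose $k$ designated signs are within Hamming distance $k/4$ of $\operatorname{supp}\nu$. These signs are uniform under $p_0$, so Hoeffding's inequality gives
$$
p_0(E)\le e^{k/16}e^{-k/8}=e^{-k/16}.
$$

The event $\{S=2^{-k}\}$ has weighted probability at most $2^{-k}$. Outside it, some word in $\operatorname{supp}\nu$ agrees with all nonzero signs at time $\tau$. If $\tau\ge1-\eta$, that word also agrees with $\operatorname{sgn}G^i_{s_1}$ whenever $G^i$ has no zero in $[1-\eta,s_1]$.

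Each coordinate has a zero in this interval independently, with probability $\frac2\pi\arccos\sqrt{99/102}<1/8$. These events and $\{\tau<1-\eta\}$ belong to $\mathcal A$, so by (6) their joint law is unchanged by the weight. Hence
$$
q_0(E^c)\le2^{-k}+e^{-cK}+e^{-k/32}.
$$

Since $k\asymp K$, every error above is at most $e^{-c'K}$ for large $d$. The two choices in (3) give the two exponents. ∎

### B.6 Proof of Theorem 2

Let $\gamma$ be the standard Gaussian density on $\mathbb R^k$. Choose a Lipschitz function $f$, bounded above and away from zero, with $\int f\gamma=1$ and $\|f\gamma-\nu\|_1\le\delta$. Write $\tilde g$ for the first $k$ coordinates of $g\in\mathbb R^m$, and set
$$
\varphi(z,g)=f(\mu\tilde g/|g|),
$$
with value $f(0)$ at $g=0$. Take $a=s_1^{-1/2}$ and $T=s(t_*)$.

On $\mathcal G$, both $\tau$ and $|G_\tau|/\mu$ lie in $[1-\eta,1+\eta]$. The Lipschitz bound and Doob's inequality on $[1-\eta,s_1]$ give
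$$
\mathbb E\big|\varphi(y_\tau)-f(a\tilde G_{s_1})\big|\le C_{f,k}\big(\sqrt\eta+e^{-cK}\big).
$$
Fix $\eta$ so that this is at most $\delta/2$ for large $K$. Since $a\tilde G_{s_1}\sim\gamma$, the normalized weight $S=\varphi(y_\tau)/\mathbb E\varphi(y_\tau)$ satisfies $\mathbb E|S-f(a\tilde G_{s_1})|\le\delta$.

Let $\pi_d$ be the unweighted density of the other coordinates of $aX_{s_1}$. The weight $f(a\tilde G_{s_1})$ produces exactly $f\gamma\otimes\pi_d$. Therefore ${\rm TV}(p_0^S,\nu\otimes\pi_d)\le\delta$.

Construct $S'$ from $\nu'$ in the same way, with a common $\eta$, and put $p_t=p_t^S$ and $q_t=p_t^{S'}$. The two weights and their functions $h,h'$ in (5) take values in $[1/M,M]$, with $M$ independent of $d$. The triangle inequality gives
$$
\sup_{t\le t_*}\|q_t-(h'/h)p_t\|_1\le2M^3e^{-cK}.
$$
Lemma 6 and (3) complete the proof. ∎

### B.7 Proof of Theorem 3

**A dissipation identity.** Suppress the time index, and put $\omega=p+q$ and $\theta=q/\omega$. Since $p$ and $q$ solve the heat equation,
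$$
\big(\partial_t-\tfrac12\Delta\big)\big[\omega(2\theta-1)^2\big]=-4\omega|\nabla\theta|^2 .
$$
The integral $\int\omega(2\theta-1)^2$ lies between $2{\rm TV}(p,q)^2$ and $2{\rm TV}(p,q)$. Consequently,
$$
{\rm TV}(p_0,q_0)^2\le{\rm TV}(p_{t_*},q_{t_*})+2\int_0^{t_*}\!\!\int\omega|\nabla\theta|^2 . \tag{8}
$$
We have
$$
\nabla\theta=\theta(1-\theta)(\nabla\log q-\nabla\log p),\qquad \omega\theta(1-\theta)\le\min(p,q). \tag{9}
$$
By (F3), the second and fourth moments of a block score under its own density are at most $b$ and $3b^2$. Hence
$$
\int\omega|\nabla\theta|^2\le d,\qquad \int\omega|\nabla_i\theta|^4\le b^2. \tag{10}
$$
Here and below, (F3) supplies the integrability needed to justify integration by parts with spatial cutoffs.

**Part (a).** Put $D_i=\Delta_iq/(2q)-\Delta_ip/(2p)$. Then
$$
\operatorname{div}_i(\omega^2\nabla_i\theta)=p\Delta_iq-q\Delta_ip=2pqD_i .
$$
Let $s=1+t$ and $\bar q=\int q\,dx_i$. Gaussian smoothing gives $q\le(2\pi s)^{-b/2}\bar q$. Multiplying the last display by $\theta$ and integrating in $x_i$, we obtain
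$$
\int\omega^2|\nabla_i\theta|^2dx_i\le2(2\pi s)^{-b/2}\,\bar q\int p|D_i|\,dx_i .
$$
For $\kappa>0$, the ball $\{|x_i|^2\le\kappa bs\}$ has volume at most $(2\pi e\kappa s)^{b/2}$. Apply Cauchy–Schwarz first in $x_i$ and then in the other variables:
$$
\int_{|x_i|^2\le\kappa bs}\omega|\nabla_i\theta|\le\big(2(e\kappa)^{b/2}\sqrt\varepsilon\big)^{1/2}.
$$
The complement has $p$-probability at most $L^2/\kappa$. By (9) and Cauchy–Schwarz, it contributes at most $2L\sqrt{b/\kappa}$. Choosing $e\kappa=\varepsilon^{-1/(b+2)}$ gives
$$
\int\omega|\nabla_i\theta|\le5L\sqrt b\,\varepsilon^{1/(2b+4)} .
$$
Interpolation with (10) yields $\int\omega|\nabla_i\theta|^2\le3Lb\,\varepsilon^{1/(3b+6)}$. Summing over the blocks and using (8) proves (a).

**Part (b).** Translate so that $p_0=\mathcal N(0,\Sigma)$. Put $Q=(\Sigma+tI)^{-1}$, so that $(L^2+t_*)^{-1}I\le Q\le I$. Define
$$
E_j=(Q^jx)\cdot\nabla,\qquad \mathcal L=\tfrac12\Delta-E_1 .
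$$
The ratio $F=q/p$ satisfies $\dot F=\mathcal LF$. Differentiation and commutation give
$$
E_2F=(\partial_t-\mathcal L)\dot F,\qquad \partial_t(E_2F)=E_2\dot F-2E_3F,\qquad \mathcal L(E_2F)=E_2\dot F+\operatorname{tr}(Q^2\nabla^2F).
$$
Combining these identities expresses an elliptic operator applied to $F$ entirely through its time derivative:
$$
p^{-1}\operatorname{div}(pQ^2\nabla F)=\Big[\big(\mathcal L+\tfrac12\partial_t\big)(\partial_t-\mathcal L)-\tfrac32E_2\Big]\dot F. \tag{11}
$$

Let $\delta=\varepsilon^{1/6}$. If $t_*\le2\delta$, then (8) and (10) already prove the claim. Otherwise choose a smooth function $\chi$ with values in $[0,1]$ and compact support in $(0,t_*)$. Take it equal to one on $[\delta,t_*-\delta]$, with $\|\chi\|_{C^2}\le C\delta^{-2}$.

Multiply (11) by $\chi\Psi$, where $\Psi=p/(1+F)^2=p^3/\omega^2$, and integrate. The left side becomes $2\iint\chi\,\omega|Q\nabla\theta|^2$.

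On the right side, move all derivatives off $\dot F$. Each derivative of $\Psi$ equals $\Psi$ times a polynomial in ratios of the form $\partial p/p$ and $\partial\omega/\omega$. By (F3) and $p\le\omega$, every fixed moment of these ratios under $p$ is at most $Cd^C$. The same holds for the coefficients $Q^jx$. Moreover, $\dot F=F\,\partial_t\log(q/p)$ and $F\Psi\le p$. Cauchy–Schwarz therefore bounds the right side by $Cd^Ct_*\delta^{-2}\sqrt\varepsilon$.

Using (10) on the two end intervals, we conclude that
$$
\int_0^{t_*}\!\!\int\omega|\nabla\theta|^2\le2d\delta+Cd^C(L^2+t_*)^2\,t_*\,\delta^{-2}\sqrt\varepsilon .
$$
Substituting $\delta=\varepsilon^{1/6}$ and applying (8) proves (b). ∎
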